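# A Short Proof of the General Replica Ansatz for MAP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bereyhi, Müller and Schulz-Baldes expressed the free energy and the asymptotic distortion of maximum-a-posteriori (MAP) estimation with a rotationally invariant system matrix through a spin glass of $m$ replicas, for an arbitrary replica correlation matrix. We give a short proof of this general replica ansatz. At finite size, the replicated system is exactly a mixture of product systems, and the mixing variable is the $m\times m$ corner of the Gram matrix. Two matching inequalities then give the free energy, the fixed point equation and the rule for choosing among its solutions. The required spherical integral is evaluated by comparing two Gaussian laws. For integer $m$ the result needs no replica assumption. As in the original statement, the passage to $m\downarrow0$ and to zero temperature is a hypothesis.

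## I. Introduction

A source vector $\boldsymbol x\in\mathbb X^n$ is observed through a random $k\times n$ matrix $A$ in Gaussian noise,
$$\boldsymbol y=A\boldsymbol x+\boldsymbol z .$$
For a parameter $\lambda>0$ and a utility function $u$, the MAP estimate $\hat{\boldsymbol x}$ is the minimizer over $\mathbb X^n$ of
$$\mathcal E(\boldsymbol v)=\frac1{2\lambda}\|\boldsymbol y-A\boldsymbol v\|^2+u(\boldsymbol v).\tag{1}$$
One wants the average distortion between $\hat{\boldsymbol x}$ and $\boldsymbol x$ when $k$ and $n$ grow proportionally. The main result of [1] determines it, under the assumptions of the replica method, by treating (1) as the Hamiltonian of a spin glass. The decoupling principle and the replica symmetric and symmetry breaking formulas of [1] are all derived from that result.

### A. Earlier Replica Analyses

Tanaka [3] brought the replica method to multiuser estimation. Guo and Verdú [4] extended his analysis to general sources, and Rangan, Fletcher and Goyal [5] carried it over to MAP estimators. Rotationally invariant matrices were treated by Takeda, Uda and Kabashima [6], and symmetry breaking for such matrices in [7], [2] and [1].

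The derivation in [1] follows the customary route, which is also that of the later replica computation in [8, App. A]. A theorem on spherical integrals is imported to average over the matrix. The replicas are sorted into shells of equal correlation, the shell constraints are written as contour integrals, and a saddle point is sought in two matrix variables. The choice among saddle points is made on thermodynamic grounds.

### B. Rigorous Results

The asymptotics of low-rank spherical integrals were predicted by Marinari, Parisi and Ritort [9], proved by Guionnet and Maïda [10], and extended in [11], [12]. Without replica assumptions, formulas are known for convex penalties [8] and for Bayes-optimal estimation at high temperature [13]. For orthogonally invariant spin glasses, replica symmetric regimes are treated in [14]–[16], and the preprint [17] announces a variational formula for Ising spins at all temperatures. These works address statements different from the general ansatz, and we use none of their theorems.

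### C. Contribution and Outline

We postpone the average over the matrix and sum over the replicas first. This is possible because $m$ replicas see the Gram matrix only through a compression distributed as its $m\times m$ corner. Given the corner, the sum factorizes over the $n$ sites. No shells, contour integrals or auxiliary field for the distortion are needed, and no large deviation theorem is invoked.

The ingredients have precedents. Writing a low-rank spherical integral in terms of a corner is standard [10]. Our use of the corner resembles the Hubbard–Stratonovich transformation, which Guhr [18] extended to invariant ensembles in another setting. The two inequalities are those of Jensen and Chernoff, and their matching is in the spirit of Toland's duality [19]. The formula in Lemma 1 is known [10]–[12], and our proof of it condenses the Gaussian change of measure in [10]. The contribution is the combination of these tools into a short and complete argument.

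Sections II and III give the model and the assumptions, and Section IV states the results. Appendix A contains the main proof, and Appendix B evaluates the spherical integral.

### D. Notations

The $m\times m$ all-ones matrix is $\mathbf 1_m$, and $\preceq$ is the semidefinite order. A scalar function acts on a diagonalizable matrix through its eigenvalues. We write $\mathsf E_x$ for the average over the source, and $\mathsf E'$ for the average over $A$ and $\boldsymbol z$ with the source fixed.

## II. Problem Formulation

The model is that of [1].

(a) The entries of $\boldsymbol x$ are i.i.d. with law $\mathrm p_x$ on $\mathbb X\subseteq\mathbb R$.

(b) The Gram matrix is $J=A^{\mathsf T}A=UDU^{\mathsf T}$, with $U$ Haar orthogonal and $D$ diagonal. Its empirical spectral law $\mathrm F^n_J$ converges weakly to $\mathrm F_J$. If $D$ is random, we condition on it throughout.

(c) The noise is $\mathcal N(0,\lambda_0I)$, the variables $\boldsymbol x,A,\boldsymbol z$ are independent, and $k/n\to1/\mathsf r<\infty$.

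(d) The utility is $u(\boldsymbol v)=\sum_iu(v_i)$ with $u\ge0$, and (1) has a unique minimizer.

Sums over $\mathbb X$ are written as integrals against a $\sigma$-finite measure $\nu$, such as counting or Lebesgue measure. We exclude the trivial case in which $\nu$ sits on one point. Products of $\nu$ are also denoted by $\nu$.

For a distortion function $\mathsf d$ and nonempty index sets $\mathbb W(n)\subseteq\{1,\dots,n\}$, let
$$\mathsf D^{\mathbb W(n)}(\boldsymbol v;\boldsymbol x)=\frac1{|\mathbb W(n)|}\sum_{j\in\mathbb W(n)}\mathsf d(v_j;x_j).$$
The asymptotic distortion $\mathsf D^{\mathbb W}$ is the limit of $\mathsf D^{\mathbb W(n)}(\hat{\boldsymbol x};\boldsymbol x)$.

## III. Statistical Mechanical Approach

At inverse temperature $\beta>0$, let $\mathcal Z=\int e^{-\beta\mathcal E}\,d\nu$, and let $\langle\cdot\rangle$ be the corresponding Gibbs average. For $m>0$ define
$$\mathsf F_n(\beta,m)=-\frac{\mathsf E_x\log\mathsf E'\mathcal Z^m}{\beta mn},\qquad 
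\mathsf D_n(\beta,m)=\mathsf E_x\frac{\mathsf E'\big[\mathcal Z^m\langle\mathsf D^{\mathbb W(n)}(\boldsymbol v;\boldsymbol x)\rangle\big]}{\mathsf E'\mathcal Z^m}.$$
The second quantity is the derivative at zero field of the generating function used in [1]. At $m=0$ we take the quenched values
$$\mathsf F_n(\beta,0)=-\frac{\mathsf E\log\mathcal Z}{\beta n},\qquad \mathsf D_n(\beta,0)=\mathsf E\langle\mathsf D^{\mathbb W(n)}(\boldsymbol v;\boldsymbol x)\rangle .$$
The free energy is $\mathsf F(\beta)=\lim_n\mathsf F_n(\beta,0)$. In this notation, the postulates of [1, Sec. III] read as follows.

**Assumption 1 (Self averaging).** $\mathsf D^{\mathbb W}=\lim_{\beta\uparrow\infty}\lim_n\mathsf D_n(\beta,0)$.

This includes the order of the limits in $\beta$ and $n$, which [1] adopts in its zero temperature representation of the distortion.

**Assumption 2 (Limit exchange and replica continuity).** For $\mathsf X_n=\mathsf F_n$ and for $\mathsf X_n=\mathsf D_n$,
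$$\lim_n\mathsf X_n(\beta,0)=\lim_{m\downarrow0}\lim_n\mathsf X_n(\beta,m).$$
Moreover, the expression found for $\lim_n\mathsf X_n(\beta,m)$ at positive integers continues to small $m>0$ and remains valid there.

We do not prove these assumptions. They are hypotheses of the theorem in [1], and they enter only in the proof of Proposition 2.

## IV. Main Results

Let $\ell$ be the left end of the support of $\mathrm F_J$. For $w>0$, the R-transform is given by
$$\mathrm R_J(-w)=\frac1w-s(w),\qquad s(w)=\inf\Big\{s>-\ell:\int\frac{d\mathrm F_J(t)}{t+s}\le w\Big\}.\tag{2}$$
This is the usual R-transform wherever the Stieltjes transform can be inverted to the left of the spectrum. Beyond that range it is the standard extension $\ell+1/w$; see [10]. It is continuous in $w$.

Let $\bar t$ be the mean of $\mathrm F_J$. The integral in (2) lies between $1/(\bar t+s)$ and $1/(\ell+s)$, so
$$\ell\le\mathrm R_J(-w)\le\bar t.\tag{3}$$

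### A. General Replica Ansatz

Fix an integer $m\ge1$ and the positive definite matrix
$$T=\frac1{2\lambda}\Big[I-\frac{\beta\lambda_0}{\lambda+m\beta\lambda_0}\mathbf 1_m\Big].$$
Let $\mathbb I\subseteq[0,\infty)$ be a closed interval, possibly unbounded, which contains the spectrum of $J$ for all large $n$. Let $\mathbb B$ be the set of symmetric $m\times m$ matrices with spectrum in $\mathbb I$.

**Definition 1 (Spin glass of replicas).** For $B\in\mathbb B$ and $x\in\mathbb X$, put $\mathbf x=(x,\dots,x)^{\mathsf T}$ and consider on $\mathbb X^m$ the Hamiltonian
$$(\mathbf x-\mathbf v)^{\mathsf T}T^{1/2}BT^{1/2}(\mathbf x-\mathbf v)+u(\mathbf v).\tag{4}$$
At inverse temperature $\beta$, denote its partition function by $Z_B(x)$ and its Gibbs average by $\langle\cdot\rangle_{B,x}$. Set
$$Q(B)=\mathsf E_x\big\langle(\mathbf x-\mathbf v)(\mathbf x-\mathbf v)^{\mathsf T}\big\rangle_{B,x},\qquad \delta(B,x)=\frac1m\sum_{a=1}^m\langle\mathsf d(\mathrm v_a;x)\rangle_{B,x}.$$
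A matrix $Q\succ0$ is a *replica correlation matrix* if
$$Q=Q(B_Q),\qquad\text{where } B_Q=\mathrm R_J(-2\beta T^{1/2}QT^{1/2}).\tag{5}$$
By (3), $B_Q\in\mathbb B$. For $B=B_Q$, the coupling matrix in (4) equals $\mathrm R_J(-2\beta TQ)\,T$. To each solution of (5) we attach
$$\mathsf F^{\mathsf R}(Q)=-\frac1{\beta m}\mathsf E_x\log Z_{B_Q}(x),\qquad \mathsf D^{\mathsf R}(Q)=\mathsf E_x\,\delta(B_Q,x),$$
$$\mathcal F(Q)=\frac1m\Big[\int_0^1\mathrm{Tr}\{TQ\,\mathrm R_J(-2\beta\omega TQ)\}\,d\omega-\mathrm{Tr}\{TQ\,\mathrm R_J(-2\beta TQ)\}\Big]+\mathsf F^{\mathsf R}(Q).$$

The statement in [1] leaves its regularity requirements implicit. We use the following two, which are discussed in Section IV-B.

**(R1)** $\tau:=\sup_n\frac1n\mathrm{Tr}J$ is finite, and the least eigenvalue of $J$ tends to $\ell$.

**(R2)** The averages in Definition 1 exist. Precisely, $\mathsf E_x|\log Z_B(x)|$ and $\mathrm{Tr}\,Q(B)$ are finite for each $B\in\mathbb B$, and $\mathsf E_x\sup_{B\in\mathbb B}\sum_a\langle|\mathsf d(\mathrm v_a;x)|\rangle_{B,x}<\infty$.

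**Proposition 1 (Integer number of replicas).** *Consider the system of Section II under (R1) and (R2), with $\beta>0$ and an integer $m\ge1$. Then (5) has solutions, $\mathcal F$ attains its minimum over them, and*
$$\lim_n\mathsf F_n(\beta,m)=\min_Q\mathcal F(Q)+\frac1{2\mathsf r\beta m}\log\Big(1+\frac{m\beta\lambda_0}\lambda\Big).\tag{6}$$
*For any index sets $\mathbb W(n)$, every limit point of $\mathsf D_n(\beta,m)$ lies between the infimum and the supremum of $\mathsf D^{\mathsf R}$ over the minimizers. In particular, if the minimizers share one value of $\mathsf D^{\mathsf R}$, then*
$$\lim_n\mathsf D_n(\beta,m)=\mathsf D^{\mathsf R}(Q).\tag{7}$$

**Proof.** See Appendix A. ∎

The prescription in [1] evaluates the distortion at a minimizer of the free energy. It thus presupposes that the choice of minimizer does not matter, and we read the next statement in the same way.

**Proposition 2 (General replica ansatz of [1]).** *Suppose in addition that Assumptions 1 and 2 hold. Then*
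$$\mathsf F(\beta)-\frac{\lambda_0}{2\mathsf r\lambda}=\lim_{m\downarrow0}\mathcal F(Q),\qquad \mathsf D^{\mathbb W}=\lim_{\beta\uparrow\infty}\lim_{m\downarrow0}\mathsf D^{\mathsf R}(Q),\tag{8}$$
*where $Q$ is a solution of (5) with least free energy.*

**Proof.** Assumption 2 allows us to let $m\downarrow0$ in (6) and (7). The last term of (6) tends to $\lambda_0/(2\mathsf r\lambda)$, which gives the first formula. Assumption 1 then gives the second. The selected solution has the least free energy at each $\beta$, hence also in the limit $\beta\uparrow\infty$. This is the selection rule of [1]. ∎

### B. Comparison with the Original Statement

**Remark 1 (Three details).**

1. The constant in (8) is the limiting mean of $\|\boldsymbol z\|^2/(2\lambda n)$. The formula printed in [1] omits it, which amounts to subtracting $\|\boldsymbol z\|^2/(2\lambda)$ from (1). It affects neither $Q$ nor the distortion.

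2. In [1] the coupling matrix is written $T\,\mathrm R_J(-2\beta TQ)$, both in the Hamiltonian and in the second trace. This agrees with ours when $Q$ commutes with $T$, as it does for every replica symmetric or Parisi structure. For other $Q$ the order must be $\mathrm R_J(-2\beta TQ)\,T$, which is a symmetric matrix.

3. The moments in [1] are introduced with an average over $\boldsymbol x$. The expression evaluated and continued there is, however, the one for a fixed typical source. We have therefore stated Assumption 2 for the conditional moments. By (11) below, averaging the moments over $\boldsymbol x$ would put $\log\mathsf E_xZ_B(x)$ where [1] has $\mathsf E_x\log Z_B(x)$.

**Remark 2 (On (R1)).** The derivation in [1, App. F] invokes [10], which requires a compactly supported $\mathrm F_J$ and control of the extreme eigenvalues. Condition (R1) allows unbounded support. Its second part is automatic if $\ell=0$, in particular whenever $\mathsf r>1$.

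Neither part can simply be dropped, because $\mathrm F_J$ alone does not determine the free energy. Take $\mathbb X=\{0,\pm1\}$, $\boldsymbol x=0$, $\lambda_0=0$, $\lambda=1/2$ and $u(v)=1-v^2$. Let $J=I+\theta_n\boldsymbol e\boldsymbol e^{\mathsf T}$, with $\boldsymbol e$ uniform on the unit sphere. Then $\mathrm F_J$ is the point mass at $1$, and $\mathcal E(\boldsymbol v)=n+\theta_n(\boldsymbol e^{\mathsf T}\boldsymbol v)^2$. The limiting free energy is

- $1-\beta^{-1}\log3$ if $\theta_n=0$;
- at most $1-2/\pi$ if $\theta_n=-1$, by taking $\boldsymbol v=\operatorname{sign}\boldsymbol e$;
- $1$ if $\theta_n$ grows fast enough.

A small $\lambda_0>0$ makes the minimizer unique and preserves these discrepancies.

**Remark 3 (On (R2)).** For finite alphabets, (R2) always holds. On $\mathbb X=\mathbb R$ it holds, for example, if $\mathbb I$ is bounded, $x$ has all moments, $\mathsf d$ grows polynomially, and $\int e^{|v|^p-\beta u(v)}d\nu<\infty$ for some $p>0$. Indeed, Jensen's inequality gives $|\log Z_B(x)|\le C(1+x^2)$. The Gibbs probability of $|\mathrm v_a|>t$ is then at most $e^{C'(1+x^2)-t^p}$. Hence all Gibbs moments grow polynomially in $x$, uniformly in $B$.

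This covers linear and LASSO recovery of sparse Gaussian sources. It covers $\ell_0$ recovery when $\nu$ is a Gaussian measure plus an atom at zero. With Lebesgue measure, the $\ell_0$ partition function is infinite for $k<n$.

## V. Conclusion

The general replica ansatz follows from an exact mixture representation and two elementary inequalities. For an integer number of replicas, the same argument proves that the fixed point equation is solvable and that the solution of least free energy is the relevant one. Only the postulates of Section III remain assumed.

## Appendix A: Proof of Proposition 1

Let $n\ge m$ be large, and let $B_n\in\mathbb B$ be the upper left $m\times m$ corner of $J$. For $M\succeq0$ put
$$c_n(M)=-\frac1n\log\mathsf E'e^{-\frac n2\mathrm{Tr}(MB_n)}.$$
The following lemma is proved in Appendix B.

**Lemma 1.** *Under (R1), if $M_n\to M\succ0$, then*
$$c_n(M_n)\to c(M):=\tfrac12\mathrm{Tr}\,\varphi(M),\qquad\text{where }\varphi(w)=\int_0^w\mathrm R_J(-w')\,dw'.$$

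Since $\varphi$ is continuously differentiable on $(0,\infty)$, we have $\nabla c(M)=\frac12\mathrm R_J(-M)$.

**Step 1: The replicas decouple given the corner.** Put $\kappa=(1+m\beta\lambda_0/\lambda)^{-1/2}$. For $\xi\in\mathbb R^m$ and $z\sim\mathcal N(0,\lambda_0)$, completing the square gives
$$\mathsf E\,e^{-\frac\beta{2\lambda}\sum_a(\xi_a+z)^2}=\kappa\,e^{-\beta\xi^{\mathsf T}T\xi}.$$
Fix replicas $\boldsymbol v^1,\dots,\boldsymbol v^m\in\mathbb X^n$, and let $\mathbf v_i\in\mathbb X^m$ collect their $i$th entries. Let $G$ be the $n\times m$ matrix with rows $g_i^{\mathsf T}$, where $g_i=(2\beta T)^{1/2}(\mathbf x_i-\mathbf v_i)$. Applying the last display to each of the $k$ observations yields
$$\mathsf E_{\boldsymbol z}\,e^{-\frac\beta{2\lambda}\sum_a\|\boldsymbol y-A\boldsymbol v^a\|^2}=\kappa^k e^{-\frac12\mathrm{Tr}(G^{\mathsf T}JG)}.\tag{9}$$

Write $G=O(G^{\mathsf T}G)^{1/2}$, where $O$ has orthonormal columns. By rotational invariance, $O^{\mathsf T}JO$ has the law of $B_n$. Hence
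$$\mathsf E'e^{-\frac12\mathrm{Tr}(G^{\mathsf T}JG)}=\mathsf E'e^{-\frac12\mathrm{Tr}(G^{\mathsf T}GB_n)}=\mathsf E'\prod_{i=1}^ne^{-\frac12g_i^{\mathsf T}B_ng_i}.\tag{10}$$
Multiply by $\prod_ie^{-\beta u(\mathbf v_i)}$ and integrate over the replicas. The integral factorizes over the sites:
$$\mathsf E'\mathcal Z^m=\kappa^k\,\mathsf E'\prod_{i=1}^nZ_{B_n}(x_i).\tag{11}$$

Define
$$f_n(B)=-\frac1n\sum_i\log Z_B(x_i),\qquad a_n=-\frac1n\log\mathsf E'e^{-nf_n(B_n)}.$$
Let $\pi_n$ be the probability measure with density $e^{n(a_n-f_n)}$ with respect to the law of $B_n$. Repeating the computation with the extra factor $\frac1m\sum_a\mathsf d(v^a_j;x_j)$ gives
$$\frac{\mathsf E'[\mathcal Z^m\langle\mathsf d(v_j;x_j)\rangle]}{\mathsf E'\mathcal Z^m}=\int\delta(B,x_j)\,\pi_n(dB).$$
As $\pi_n$ is symmetric in $x_1,\dots,x_n$, the source average of this quantity does not depend on $j$. With $\delta_n(B)=\frac1n\sum_i\delta(B,x_i)$, we obtain for every index set
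$$\beta m\,\mathsf F_n(\beta,m)=\mathsf E_xa_n-\frac kn\log\kappa,\qquad \mathsf D_n(\beta,m)=\mathsf E_x\int\delta_n\,d\pi_n.\tag{12}$$

**Step 2: Compactness.** Let $\ell_0=\min\mathbb I$. The Boltzmann weight of (4) decreases in $B$, so it is dominated by its value at $\ell_0I$. Thus $\log Z_B(x)$ and $\delta(B,x)$ are continuous in $B$. By the same monotonicity and (R2), both have integrable envelopes on compact subsets of $\mathbb B$.

We use the uniform law of large numbers [20]: empirical means of a function that is continuous in a compact parameter, and has an integrable envelope, converge uniformly almost surely. It gives, almost surely and locally uniformly,
$$f_n(B)\to f(B):=-\mathsf E_x\log Z_B(x),\qquad \delta_n(B)\to\bar\delta(B):=\mathsf E_x\delta(B,x).$$
The limits are continuous. By (R2), the $\delta_n$ are also almost surely uniformly bounded on $\mathbb B$.

The sequence $\pi_n$ is tight. This is immediate if $\mathbb I$ is bounded, and in general it follows from
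$$\int\mathrm{Tr}B\;\pi_n(dB)\le\frac{m\,\mathrm{Tr}J}{n-m+1}.$$
To prove this bound, note that $e^{-nf_n(B)}$ is a mixture of the weights $e^{-\frac12\mathrm{Tr}(G^{\mathsf T}GB)}$. It suffices to treat one such weight, and by invariance we may take $G^{\mathsf T}G$ diagonal. Condition on the first $m$ rows of $U$ except the $a$th. That row is then uniform on the unit sphere of a subspace of dimension $n-m+1$, so $[B_n]_{aa}$ has conditional mean at most $\mathrm{Tr}J/(n-m+1)$. The weight is nonincreasing in $[B_n]_{aa}$ and can only lower this mean.

**Step 3: Upper bound.** Put $M(B)=2\beta T^{1/2}Q(B)T^{1/2}$. This matrix is positive definite, because the Gibbs law of (4) is equivalent to $\nu^{\otimes m}$ and so is not carried by a hyperplane. Define
$$L(B,M)=f(B)+c(M)-\tfrac12\mathrm{Tr}(MB),\qquad L_*=\inf_{B\in\mathbb B}L(B,M(B)).$$

Fix $B_0\in\mathbb B$ and write $g=(2\beta T)^{1/2}(\mathbf x-\mathbf v)$. Then
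$$Z_B(x)/Z_{B_0}(x)=\big\langle e^{-\frac12g^{\mathsf T}(B-B_0)g}\big\rangle_{B_0,x}.$$
Jensen's inequality therefore gives, for all $B\in\mathbb B$,
$$f_n(B)\le f_n(B_0)+\tfrac12\mathrm{Tr}\{M_n(B-B_0)\},\qquad M_n=\frac1n\sum_i\langle gg^{\mathsf T}\rangle_{B_0,x_i}.$$
Consequently,
$$a_n\le f_n(B_0)+c_n(M_n)-\tfrac12\mathrm{Tr}(M_nB_0).\tag{13}$$
Almost surely $M_n\to M(B_0)$, so by Lemma 1 the right side tends to $L(B_0,M(B_0))$. Letting $B_0$ run through a minimizing sequence shows that $\limsup a_n\le L_*$ almost surely.

**Step 4: Lower bound and fixed point.** Fix a source sequence for which the almost sure statements above hold. Pass to any subsequence along which $\pi_n$ converges weakly, say to $\pi$, and let $B_0$ be any point of the support of $\pi$.

Take $M\succ0$ and $\varepsilon>0$. On a small open neighborhood $N$ of $B_0$ in $\mathbb B$, and for large $n$,
$$f_n(B)\ge f(B_0)+\tfrac12\mathrm{Tr}\{M(B-B_0)\}-\varepsilon .$$
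Hence
$$\pi_n(N)\,e^{-na_n}=\mathsf E'\big[e^{-nf_n(B_n)};\,B_n\in N\big]\le e^{-n[f(B_0)+c_n(M)-\frac12\mathrm{Tr}(MB_0)-\varepsilon]}.$$
Since $\liminf\pi_n(N)\ge\pi(N)>0$, Lemma 1 and Step 3 give, along the subsequence,
$$L(B_0,M)\le\liminf a_n\le\limsup a_n\le L_*\le L(B_0,M(B_0))\qquad\text{for all }M\succ0.\tag{14}$$

Choosing $M=M(B_0)$ in (14) shows that $a_n\to L_*=L(B_0,M(B_0))$. Comparing the two ends of (14) shows that $M(B_0)$ maximizes $L(B_0,\cdot)$ over the open cone $M\succ0$. The gradient vanishes there, that is,
$$B_0=\mathrm R_J(-M(B_0)).$$
Thus $Q_0=Q(B_0)$ solves (5), and $B_{Q_0}=B_0$.

For any solution $Q$ of (5), the matrix $M(B_Q)=2\beta T^{1/2}QT^{1/2}$ is similar to $2\beta TQ$. Substitution gives
$$L(B_Q,M(B_Q))=\beta m\,\mathcal F(Q).$$
The left side is at least $L_*$, with equality at $Q_0$. So $Q_0$ minimizes $\mathcal F$, and $L_*=\beta m\min\mathcal F$.

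We have shown that every point of the support of $\pi$ is $B_Q$ for a minimizer $Q$. At such a point, $\bar\delta(B_Q)=\mathsf D^{\mathsf R}(Q)$. By Step 2, $\int\delta_n\,d\pi_n\to\int\bar\delta\,d\pi$, which therefore lies in the range claimed in Proposition 1.

**Step 5: Average over the source.** By tightness, every subsequence has a further subsequence to which Step 4 applies. Hence, almost surely, $a_n\to\beta m\min\mathcal F$ and all limit points of $\int\delta_n\,d\pi_n$ lie in the claimed range.

Use monotonicity of $f_n$, inequality (13) with $B_0=\ell_0I$, and (15) below. They give
$$f_n(\ell_0I)\le a_n\le f_n(\ell_0I)+\tfrac\tau2\mathrm{Tr}M_n .$$
Also $|\int\delta_n\,d\pi_n|\le\frac1n\sum_i\sup_B|\delta(B,x_i)|$. All these bounds are empirical means of integrable i.i.d. variables, so both sequences are uniformly integrable. Taking expectations in (12) proves (6), and Fatou's lemma proves the claim on $\mathsf D_n$. ∎

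## Appendix B: Proof of Lemma 1

The function $c_n$ is increasing in the semidefinite order, and $\mathsf E'B_n=(\frac1n\mathrm{Tr}J)I$. Jensen's inequality for the exponential gives
$$0\le c_n(M)\le\tfrac\tau2\mathrm{Tr}M.\tag{15}$$
For $0<\varepsilon<1$, Jensen's inequality for the powers $1\pm\varepsilon$ gives
$$(1-\varepsilon)M\preceq M'\preceq(1+\varepsilon)M\quad\Longrightarrow\quad|c_n(M')-c_n(M)|\le\varepsilon\,c_n(M).\tag{16}$$
It therefore suffices to show $c_n(M)\to c(M)$. By invariance, we may take $M=\mathrm{diag}(\mu_1,\dots,\mu_m)$.

**Case 1: $J\succeq\ell I$ and $\mathrm F_J$ has an atom at $\ell$.** The integral in (2) then decreases from $\infty$ to $0$ on $(-\ell,\infty)$. So $s(w)>-\ell$ is smooth in $w$ and satisfies
$$\int\frac{d\mathrm F_J(t)}{t+s(w)}=w.\tag{17}$$
Put $s_a=s(\mu_a)$, and consider two laws for an $n\times m$ matrix $G$.

- Under $P_0$, the columns are independent with laws $\mathcal N(0,\mu_aI)$.
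- Under $P_1$, we first draw $J$, and then independent columns with laws $\mathcal N(0,(J+s_aI)^{-1})$.

Let $\hat M=G^{\mathsf T}G/n$. Its mean is $M$ under $P_0$ and, by (17), tends to $M$ under $P_1$. Under both laws its entries have variance $O(1/n)$. We can thus choose $\varepsilon_n\downarrow0$ so that the event
$$\Omega_n=\{(1-\varepsilon_n)M\preceq\hat M\preceq(1+\varepsilon_n)M\}$$
has probability tending to one under both laws.

By (10), the average over $J$ of $e^{-\frac12\mathrm{Tr}(G^{\mathsf T}JG)}$ is $e^{-nc_n(\hat M)}$. Dividing the two densities gives
$$\frac1n\log\frac{dP_1}{dP_0}=-c_n(\hat M)+\frac12\sum_a\Big[\int\log\big(\mu_a(t+s_a)\big)\,d\mathrm F^n_J(t)+\Big(\frac1{\mu_a}-s_a\Big)\hat M_{aa}\Big].$$
The integrals converge, because the laws $\mathrm F_J^n$ converge weakly and have bounded means. By (15) and (16), the right side equals $-c_n(M)+\frac12\sum_a\psi(\mu_a)+o(1)$ uniformly on $\Omega_n$, where
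$$\psi(w)=\int\log\big(w(t+s(w))\big)\,d\mathrm F_J(t)+1-w\,s(w).$$
Since $P_1(\Omega_n)/P_0(\Omega_n)\to1$, it follows that $c_n(M)\to\frac12\sum_a\psi(\mu_a)$.

In $\psi'$, the terms containing $s'$ cancel by (17), leaving $\psi'(w)=1/w-s(w)=\mathrm R_J(-w)$. Moreover, (15) with $m=1$ gives $0\le\psi(w)\le\tau w$. Hence $\psi=\varphi$.

**Case 2: General spectrum.** Replace each eigenvalue $t$ of $J$ by $\max(t,\ell+\varepsilon)$. The new ensemble falls under Case 1, with left end $\ell+\varepsilon$. By (R1), for large $n$ it differs from $J$ by at most $2\varepsilon$ in operator norm. So $c_n(M)$ changes by at most $\varepsilon\,\mathrm{Tr}M$.

Each point of the support of $\mathrm F_J$ moves to the right by at most $\varepsilon$. By (2), $s(w)$ changes by at most $\varepsilon$, and so $c(M)$ changes by at most $\frac\varepsilon2\mathrm{Tr}M$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

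## References

[1] A. Bereyhi, R. R. Müller, and H. Schulz-Baldes, "Statistical mechanics of MAP estimation: General replica ansatz," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 7896–7934, 2019. Section references are to arXiv:1612.01980.

[2] A. Bereyhi, R. R. Müller, and H. Schulz-Baldes, "RSB decoupling property of MAP estimators," *IEEE Information Theory Workshop*, 2016; arXiv:1611.02629.

[3] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, no. 11, 2002.

[4] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

[5] S. Rangan, A. K. Fletcher, and V. K. Goyal, "Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[6] K. Takeda, S. Uda, and Y. Kabashima, "Analysis of CDMA systems that are characterized by eigenvalue spectrum," arXiv:cs/0607043.

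[7] B. M. Zaidel, R. R. Müller, A. L. Moustakas, and R. de Miguel, "Vector precoding for Gaussian MIMO broadcast channels: Impact of replica symmetry breaking," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[8] C. Gerbelot, A. Abbara, and F. Krzakala, "Asymptotic errors for convex penalized linear regression beyond Gaussian matrices," arXiv:2002.04372.

[9] E. Marinari, G. Parisi, and F. Ritort, "Replica field theory for deterministic models: II. A non-random spin glass with glassy behaviour," *J. Phys. A*, vol. 27, 1994.

[10] A. Guionnet and M. Maïda, "A Fourier view on the R-transform and related asymptotics of spherical integrals," *J. Funct. Anal.*, vol. 222, no. 2, pp. 435–490, 2005.

[11] B. Collins and P. Śniady, "New scaling of Itzykson–Zuber integrals," arXiv:math/0505664.

[12] A. Guionnet and J. Husson, "Asymptotics of $k$ dimensional spherical integrals and applications," arXiv:2101.01983.

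[13] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[14] B. B. Bhattacharya and S. Sen, "High temperature asymptotics of orthogonal mean-field spin glasses," arXiv:1507.05067.

[15] Z. Fan and Y. Wu, "The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings," arXiv:2105.02797.

[16] Z. Fan, T. Misiakiewicz, L. Wang, and G. G. Wen, "Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model," arXiv:2607.10102.

[17] OpenAI, "All-temperature pressure for orthogonally invariant Ising spin glasses," preprint, github.com/openai/math, Sept. 2026.

[18] T. Guhr, "Arbitrary rotation invariant random matrix ensembles and supersymmetry," arXiv:math-ph/0606014.

[19] J. F. Toland, "Duality in nonconvex optimization," *J. Math. Anal. Appl.*, vol. 66, 1978.

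[20] R. I. Jennrich, "Asymptotic properties of non-linear least squares estimators," *Ann. Math. Statist.*, vol. 40, 1969, Theorem 2.
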